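# Testing Task Decomposability for Cooperative Multi-agent Systems: A Classification of Architectures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Top-down design of a team of agents starts by asking whether a global task automaton is bisimilar to a parallel composition of local automata. For a deterministic task with $N$ states and $n$ agents, the standard test takes time of order $N^{n+1}$. This paper determines how the cost depends on the way the agents share events. For two agents, the cubic test is replaced by one with $O(N^2\log N)$ dependence on the task. For any number of agents, a hierarchical algorithm splits the architecture into factors and gives necessary and sufficient conditions. The factors determine an explicit exponent $\kappa$, one for safety tasks and one for tasks with marked states. Decomposability is decidable in time $(N+1)^\kappa\log(N+1)$ times a polynomial in the size of the architecture. If some event is shared and every event has a twin with the same owners, this exponent is optimal. Shortest witnesses of indecomposability then have worst-case length $\Theta(N^\kappa)$, and the Strong Exponential Time Hypothesis excludes time $O(N^{\kappa-\epsilon})$. We also decide in polynomial time whether a collection of smaller tests is equivalent, on all languages, to the $n$-agent test. This proves a conjecture of Lin, Masopust, Wonham and Su.

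## I. Introduction

A team of robots is easier to control when its mission can be divided into subtasks, each involving only the events of one robot. Local controllers can then be designed separately, and their joint behavior is correct by construction. Karimadini and Lin [1] formulated this approach for tasks given by deterministic automata. They gave decomposability conditions for two agents. For larger teams they proposed removing one agent at a time, so that only two event sets are examined at once, and asked whether this procedure always succeeds on a decomposable task. Their sequel [2] gives conditions for $n$ agents and an example on which the procedure fails.

Behind that procedure lies the question of whether the approach scales. For which teams do two-agent tests suffice? How many agents must be examined together in other teams? Could a different algorithm do better? We study these questions for the general form of decomposability, in which any local automata may be used. The conditions of [1], [2] concern particular local automata, obtained by merging states (see Remark 1).

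For deterministic tasks, decomposability is a property of languages [3], known as separability [4]. It is PSPACE-complete when the architecture is part of the input [5]. The standard test runs $n+1$ copies of the task. Komenda, Masopust and van Schuppen [6] obtained a cubic test for agents that interact through a common coordinator. Lin, Masopust, Wonham and Su [7] studied *reductions*, which replace the $n$-agent test by an equivalent collection of smaller tests. They gave partial methods for validating and refuting a proposed reduction, and conjectured that its validity is decidable.

Database theory treats a related question for join dependencies. We borrow its tableau method [8], its theory of acyclic schemes [9], the refinement procedure for two-component dependencies [10], and the hinge decomposition of Gyssens and Paredaens [11]. Gyssens [12] proved that hinge decompositions minimize the largest number of components for relations. Those works involve neither event order nor automata.

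In this paper the architecture is split, in polynomial time, into *pair factors* and *prime factors*. Let $k$ be the largest number of agents in a prime factor. Let $d$ be the largest number of agents of one prime factor that own a common event. The exponent of the decomposability test is as follows.

| Architecture | Safety tasks | Tasks with marked states |
|---|---|---|
| No prime factor | $2$ | $2$ |
| Some prime factor | $d+1$ | $k+1$ |

The upper bounds hold for every architecture. Matching lower bounds hold when some event is shared and every event has a twin with the same owners. They are unconditional for the length of witnesses, and assume the Strong Exponential Time Hypothesis (SETH) for running time. We also find the least number of event sets that must be examined together, and prove the conjecture of [7] with a polynomial-time criterion.

Section II states the problems. Section III treats two agents, and Section IV develops the hierarchical decomposition. Section V proves the classification, which Section VI illustrates. Section VII concludes, and the Appendix proves the lemmas.

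## II. Problem formulation

**Definition 1 (Task automaton).** A task automaton is a finite deterministic automaton $A=(Q,q_0,E,\delta,Q_m)$ with a partial transition function $\delta$ and $N=|Q|$ states. It generates $L(A)$ and marks $L_m(A)$. It is a *safety task* if $Q_m=Q$, as in [1].

**Definition 2 (Distribution).** A distribution of $E$ is a family of pairwise incomparable subsets with union $E$. The members that contain an event are its *owners*. An event with at least two owners is *shared*. A distribution is *twinned* if every event has the same owners as some other event.

Throughout, the architecture is a distribution $\Delta=\{E_1,\dots,E_n\}$ with $n\ge2$. In a twinned architecture, every group of agents that can act together has at least two actions to choose from.

**Definition 3 (Decomposability).** The task $A$ is decomposable if there are automata $A_i$ over $E_i$, possibly nondeterministic, such that $A_1\|\cdots\|A_n$ is bisimilar to $A$. Composition synchronizes the owners of each event and marks a state when all its components are marked. Bisimulations must respect marking.

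Let $p_F$ be the natural projection that erases the events outside $F$.

**Definition 4 (Closure and witness).** For a family $\Gamma$ of sets covering $E$ and a language $L\subseteq E^*$, put
$$\Gamma(L)=\{s\in E^*: p_F(s)\in p_F(L)\text{ for all }F\in\Gamma\}.$$
The language is *$\Gamma$-closed* if $\Gamma(L)=L$. A string in $\Gamma(L)\setminus L$ is a *$\Gamma$-witness*.

A member contained in another can be discarded without changing the closure. Write $\Delta\le\Gamma$ if every member of $\Delta$ lies in a member of $\Gamma$. Then
$$L\subseteq\Gamma(L)\subseteq\Delta(L).\tag{1}$$

A task $A$ is decomposable if and only if $L(A)$ and $L_m(A)$ are $\Delta$-closed (cf. [3]). Indeed, both languages of a composition have the form $\bigcap_i p_{E_i}^{-1}(K_i)$, and such languages are closed. Conversely, choose deterministic $A_i$ generating $p_{E_i}(L(A))$ and marking $p_{E_i}(L_m(A))$. Their composition is deterministic and has the same two languages as $A$, so it is bisimilar to $A$. A *witness for $A$* means a $\Delta$-witness for either language.

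**Remark 1.** In [1], [2], $A_i$ must be the quotient of $A$ that merges states joined by events outside $E_i$. That requirement is stricter than Definition 3. For instance, Example 8 of [1] violates it although one agent owns every event. All results below concern Definition 3.

We often use *gluing*: if $s\in U^*$ and $t\in W^*$ have the same projection on $U\cap W$, then some string over $U\cup W$ projects to both. To obtain it, align the common events and concatenate the two private segments in each gap.

**Definition 5 (Test suite).** A suite $\mathcal T$ is a set of distributions of $E$. Its *width* is the largest number of members in one of them. It is *exact* if, for every language $L$,
$$L\text{ is }\Delta\text{-closed}\iff L\text{ is }\Gamma\text{-closed for all }\Gamma\in\mathcal T.$$
It is *exact on safety tasks* if this holds for the languages of safety tasks. A reduction in the sense of [7] is an exact suite of width less than $n$.

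**Example 1.** Let $\Delta=\{\{a,b\},\{b,c\},\{a,c\}\}$. Consider the task that allows each event at most once and forbids performing all three. It has the witness $abc$. Merging any two agents produces a coalition that sees everything, so no test on two coalitions detects the failure.

**Problem 1.** Which suites are exact for $\Delta$, and what is their least width?

**Problem 2.** For a given $\Delta$, how do the time needed to test decomposability and the length of a shortest witness grow with $N$?

## III. Task decomposition for two agents

Let $n=2$, $S=E_1\cap E_2$, $X=E_1\setminus E_2$ and $Y=E_2\setminus E_1$. Take disjoint copies $X_0,X_1$ of $X$ and $Y_0,Y_1$ of $Y$. For a string $z$ over $S\cup X_0\cup X_1\cup Y_0\cup Y_1$, let $z_{ij}\in E^*$ be its projection on $S\cup X_i\cup Y_j$, with the copy indices removed.

**Lemma 1.** A language $L$ is $\{E_1,E_2\}$-closed if and only if
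$$\{z: z_{00},z_{11}\in L\}=\{z: z_{01},z_{10}\in L\}.\tag{2}$$
If $z$ belongs to exactly one side, then one of the four strings $z_{ij}$ is a witness.

**Theorem 1.** For two agents, decomposability is decidable in time $O(|E|N^2\log(N+1))$. An indecomposable task has a witness of length at most $2(N+1)^2$.

*Proof.* Let $L$ be $L(A)$ or $L_m(A)$. Adding a sink gives a complete deterministic automaton for $L$ with $N+1$ states. Each side of (2) is recognized by a complete deterministic automaton with $(N+1)^2$ states and at most $2|E|$ letters. Hopcroft's algorithm [13] compares them in the stated time. Two inequivalent complete deterministic automata differ on a string shorter than their total number of states. Lemma 1 now gives both claims. ∎

**Remark 2.** The usual test follows an illegal string together with one legal explanation for each agent, which takes three copies of $A$. Adding the fourth string turns an inclusion into an equality, each side of which needs only two copies.

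## IV. Hierarchical decomposition

For a family $\Gamma$ and a set $U$ of events, join two events of $U$ when a member of $\Gamma$ contains both. This graph defines the *$\Gamma$-components* of $U$ and what it means for $U$ to be *$\Gamma$-connected*.

The following algorithm is a form of hinge decomposition [11]. It maintains subfamilies $H\subseteq\Delta$. Within each subfamily, a member $F$ represents a coalition whose event set is $\hat F$. We write $V=\bigcup H$ and $\hat H=\{\hat F:F\in H\}$.

**Algorithm 1 (Splitting).**

1. Start with $H=\Delta$ and $\hat F=F$ for all $F$.
2. Find a current subfamily $H$ and $F\in H$ such that $V\setminus F$ is not $H$-connected. Partition $V\setminus F$ into nonempty sets $X,Y$ so that no member of $H$ meets both.
3. Replace $H$ by
$$H_X=\{F\}\cup\{G\in H:G\cap X\ne\emptyset\}$$
and the symmetrically defined $H_Y$. In $H_X$, add to $\hat F$ all sets $\hat G$ with $G\cap Y\ne\emptyset$. Do the symmetric operation in $H_Y$.
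4. Repeat until Step 2 is impossible.

Fix any run of the algorithm and call its final subfamilies *factors*. A factor is a *pair* if it has two members and *prime* if it has more. We call $\Delta$ *acyclic* if it has no prime factor.

**Lemma 2.** Algorithm 1 runs in polynomial time and produces at most $n-1$ factors. Each factor $H$ has at least two members and satisfies:

- $\Delta\le\hat H$, and $\hat F\cap V=F$ for all $F\in H$;
- every event outside $V$ lies in exactly one member of $\hat H$.

The suite $\{\hat H:H\text{ a factor}\}$ is exact.

To compare this suite with others, we pass from strings to tuples. A *relation* is a finite set $R$ of tuples $r:E\to\mathbb N$. Let $\Gamma(R)$ consist of the tuples that agree, on each member of $\Gamma$, with some tuple of $R$. Closedness is defined as before, and (1) remains true. Let $L_R$ be the finite language of strings whose vectors of event counts belong to $R$.

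**Lemma 3.** The language $L_R$ is $\Gamma$-closed if and only if $R$ is. Moreover, closedness under all members of a suite $\mathcal T$ implies $\Gamma$-closedness for all languages if and only if it does so for all relations.

Let $H=\{F_1,\dots,F_k\}$ be a prime factor. Its *outer components* are the $\Delta$-components $C$ of $E\setminus V$. Let $\partial C$ be the set of events of $V$ that share an owner with an event of $C$.

By Lemma 2 and connectivity, all members of $\Delta$ that meet $C$ lie in the same set $\hat F$. Hence $C\cup\partial C\subseteq\hat F$ and $\partial C\subseteq F$ for that $F$. Define
$$F^+=F\cup\bigcup\{C:\partial C\subseteq F\},\qquad H^+=\{F^+:F\in H\}.$$
Then $\Delta\le\hat H\le H^+$.

On $V$, let $r_0$ be the zero tuple, and let $r_j$ equal $0$ on $F_j$ and $j$ elsewhere. On $E$, let $r_j^+$ equal $0$ on $F_j^+$ and $j$ elsewhere.

**Lemma 4.** For a prime factor $H$:

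- (a) $V$ is $H$-connected, and $\{r_0,\dots,r_k\}$ is $H$-closed.
- (b) For $R^+=\{r_1^+,\dots,r_k^+\}$, we have $\Delta(R^+)\setminus R^+=\{0\}$.

The *sides* of a distribution $\{P,P'\}$ are $P\setminus P'$ and $P'\setminus P$. A suite $\mathcal T$ *separates* this distribution if no subset of the union of the sides meets both sides and is $\Gamma$-connected for every $\Gamma\in\mathcal T$.

**Lemma 5.** Separation is decidable in polynomial time. It holds if and only if every relation closed under all members of $\mathcal T$ is $\{P,P'\}$-closed.

The *cuts* of $\Delta$ are the distributions $\hat H$ for pair factors $H$, together with the distributions $\{C\cup\partial C,\ E\setminus C\}$ for outer components $C$ of prime factors. There are at most $n|E|$ cuts, and each cut $\Gamma$ satisfies $\Delta\le\Gamma$.

**Theorem 2.** A suite $\mathcal T$ is exact for $\Delta$ if and only if the following reduction conditions hold:

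- **RC1:** $\Delta\le\Gamma$ for every $\Gamma\in\mathcal T$;
- **RC2:** $\mathcal T$ separates every cut;
- **RC3:** for every prime factor $H$, some $\Gamma\in\mathcal T$ satisfies $\Gamma\le H^+$.

In particular, the reduction verification problem of [7] is decidable in polynomial time.

*Proof.* By Lemma 3 we may work with relations.

*Necessity.* Suppose that $F\in\Delta$ lies in no member of some $\Gamma\in\mathcal T$. Let $R$ consist of the $0/1$ tuples that have a zero in $F$. It is $\Delta$-closed, but the all-one tuple belongs to $\Gamma(R)\setminus R$. This proves RC1. The language $L_R$ is prefix-closed, so RC1 is necessary even for exactness on safety tasks.

RC2 follows from (1) and Lemma 5. For RC3, the relation $R^+$ is not $\Delta$-closed, so it fails some $\Gamma\in\mathcal T$. By RC1, (1) and Lemma 4(b), we have $0\in\Gamma(R^+)$. This says exactly that $\Gamma\le H^+$.

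*Sufficiency.* By RC1, a $\Delta$-closed relation passes every test. Conversely, let $R$ pass every test. By RC2 and Lemma 5, it is closed under every cut. By Lemma 2, it remains to show that $R$ is $\hat H$-closed for each prime factor $H$.

Let $t\in\hat H(R)$ and $F\in H$, and choose $r\in R$ agreeing with $t$ on $F$. Let $C$ be an outer component with $\partial C\subseteq F$. Some tuple of $R$ agrees with $t$ on $C\cup\partial C$, because this set lies in a member of $\hat H$. Closedness under the cut of $C$ therefore lets us overwrite $r$ on $C$ by the values of $t$ and remain in $R$.

Doing so for every such $C$ gives a tuple of $R$ that agrees with $t$ on $F^+$. Thus $t\in H^+(R)$, which equals $R$ by RC3 and (1). ∎

**Theorem 3.** The least width of an exact suite is the largest size of a factor, and Algorithm 1 attains it. In particular, $\Delta$ has a reduction if and only if $E\setminus E_i$ is not $\Delta$-connected for some $i$.

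*Proof.* Lemma 2 gives the upper bound. Width one never suffices: the test $\{E\}$ accepts everything, whereas the safety language of strings that omit some event is not $\Delta$-closed.

For a prime factor $H$, an exact suite contains some $\Gamma$ with $\Delta\le\Gamma\le H^+$. Since $F^+\cap V=F$, each member of $\Gamma$ contains at most one member of $H$. Hence $|\Gamma|\ge|H|$. Finally, all factors have fewer than $n$ members exactly when a first split is possible. ∎

We can now say when removing one agent at a time, as in [1], is complete if projections of languages are used. Order the members as $E_1,\dots,E_n$ and put $U_i=E_i\cup\dots\cup E_n$. The order *accepts* $L$ if $p_{U_i}(L)$ is $\{E_i,U_{i+1}\}$-closed for every $i<n$.

**Corollary 1.** If $\Delta$ is acyclic, some order accepts exactly the $\Delta$-closed languages. Otherwise there is a decomposable safety task that no order accepts.

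*Proof.* By downward induction, acceptance implies that $p_{U_i}(L)$ is $\{E_i,\dots,E_n\}$-closed for every $i$.

Beeri, Fagin, Maier and Yannakakis [9] proved that $\Delta$-closedness of relations is equivalent to a set of two-member tests exactly when some order has the *running intersection property*: each $E_i\cap U_{i+1}$ lies in one later member $E_j$. By Lemma 3 and Theorem 3, such an order exists exactly when $\Delta$ is acyclic.

Take such an order and a $\Delta$-closed $L$. The first test passes by (1). Let $s$ lie in the $\{E_2,\dots,E_n\}$-closure of $p_{U_2}(L)$. Choose $t\in L$ with the same projection as $s$ on $E_j\supseteq E_1\cap U_2$. Gluing $s$ and $p_{E_1}(t)$ gives a string of $\Delta(L)=L$. So $p_{U_2}(L)$ is closed for the remaining agents, and induction applies.

Now suppose that no such order exists. Put $a_S=|E|+1-|S|$. Let $R$ consist of the tuples in $\{0,\dots,|E|\}^E$ that, for every nonempty subset $S$ of a member of $\Delta$, are less than $a_S$ somewhere on $S$. This relation is $\Delta$-closed and downward closed, so $L_R$ is the language of a decomposable safety task.

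In any order, some $S=E_i\cap U_{i+1}$ lies in no later member. The tuple on $U_{i+1}$ equal to $a_S$ on $S$ and $0$ elsewhere is not a restriction of a tuple of $R$. For every $j>i$, however, the tuple equal to $a_S$ on $S\cap E_j$ and $0$ elsewhere belongs to $R$, since proper subsets of $S$ have larger thresholds. Thus $p_{U_{i+1}}(L_R)$ is not closed for the remaining agents, and the order rejects. ∎

## V. Optimal decomposability tests

Let $d(H)$ be the largest number of members of a factor $H$ that contain a common event. If $\Delta$ is acyclic, put $\kappa_s=\kappa_m=2$. Otherwise put
$$\kappa_s=1+\max_{H\text{ prime}}d(H),\qquad \kappa_m=1+\max_{H\text{ prime}}|H|.$$
Prime factors are connected, so in the second case $3\le\kappa_s\le\kappa_m$.

The upper bound for a prime factor uses the usual product search (cf. [4], [14]).

**Lemma 6.** Let $H$ be a factor, and let $L$ be $L(A)$ or $L_m(A)$. Put $\ell=|H|+1$, or $\ell=d(H)+1$ if $A$ is a safety task. Then $\hat H$-closedness of $L$ is decidable in time $(N+1)^\ell\,\mathrm{poly}(n,|E|)$. If it fails, there is an $\hat H$-witness of length at most $(N+1)^\ell$.

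The next lemma shows that a factor can express an arbitrary intersection of automata. For a prime factor, every copy of the task in the product search can be given its own automaton to simulate.

**Lemma 7.** Fix a twinned $\Delta$, a factor $H$ and a number $\ell$ as in one of these cases:

- (a) $H$ is prime and $\ell=|H|+1$;
- (b) $H$ is prime and $\ell=d(H)+1$;
- (c) $H$ is a pair of intersecting sets and $\ell=2$.

Given $\ell$ complete deterministic automata over $\{0,1\}$ with $M$ states in total, one can construct in time $O(M)$ a task with $O(M)$ states that is decomposable if and only if the automata accept no common word. Every witness is at least as long as a shortest common word. In cases (b) and (c), the task is a safety task.

SETH [15] asserts that for every $\epsilon>0$ there is a $q$ such that $q$-SAT on $\nu$ variables cannot be solved in time $O(2^{(1-\epsilon)\nu})$. The following facts are known (see [16]). A short proof is included for completeness.

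**Lemma 8.** Fix $\ell\ge2$. For every $M$ there are $\ell$ deterministic automata over $\{0,1\}$, each with $O(M)$ states, whose shortest common word exists and has length $\Omega(M^\ell)$. Under SETH, the existence of a common word for $\ell$ such automata with $M$ states in total cannot be decided in time $O(M^{\ell-\epsilon})$ for any $\epsilon>0$.

**Theorem 4 (Classification).** Let $\kappa=\kappa_s$ for safety tasks and $\kappa=\kappa_m$ for arbitrary task automata.

1. For every $\Delta$, decomposability is decidable in time $(N+1)^\kappa\log(N+1)\,\mathrm{poly}(n,|E|)$. Every indecomposable task has a witness of length at most $2(N+1)^\kappa$.

Now fix a twinned $\Delta$ with at least one shared event.

2. For all large $N$, some indecomposable task with at most $N$ states has only witnesses of length $\Omega(N^\kappa)$.
3. Under SETH, no algorithm decides decomposability in time $O(N^{\kappa-\epsilon})$ for any $\epsilon>0$.

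*Proof.* For part 1, run Algorithm 1 and test each $\hat H$, using Theorem 1 for pairs and Lemma 6 for prime factors. Lemma 2 gives correctness. By (1), a witness for any of these tests is a $\Delta$-witness.

For parts 2 and 3, we claim that Lemma 7 applies with $\ell=\kappa$. This is immediate if there is a prime factor. Otherwise, consider an event with two owners in a subfamily that is split at $F$. If the event lies in $F$, then $F$ accompanies another owner into one of the two parts. If it does not, all its owners enter the same part. So some factor is an intersecting pair, and case (c) applies. Lemma 8 completes the proof. ∎

**Remark 3.** Duplicating every event makes an architecture twinned and does not affect Algorithm 1. Parts 1 and 2 therefore show that the exponents do not depend on the choices made in the algorithm. Also, under SETH, a class of twinned architectures has a polynomial-time decomposability test if and only if $\kappa$ is bounded on the class.

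Safety tasks can also admit narrower suites than Theorem 3 allows.

**Theorem 5.** There is a suite of width
$$\max_{H\text{ a factor}}\min\{|H|,\ d(H)+1\}$$
that is exact on safety tasks. If $\Delta$ is twinned, no smaller width is possible.

The lower bound rests on the following lemma.

**Lemma 9.** Let $\Delta$ be twinned and $H$ a prime factor. Some indecomposable safety task has a language that is $\Gamma$-closed whenever $\Delta\le\Gamma$ and $|\Gamma|<\min\{|H|,d(H)+1\}$.

*Proof of Theorem 5.* For a factor $H$ and an event $e$, let $\Gamma_e$ consist of $E\setminus\{e\}$ and the owners of $e$ in $\hat H$, with redundant members discarded. Then $\hat H\le\Gamma_e$ and $|\Gamma_e|\le d(H)+1$.

If $L$ is a safety language, then $\hat H(L)$ is prefix-closed. A shortest $\hat H$-witness therefore has the form $se$ with $s\in L$, and it is also a $\Gamma_e$-witness. So in the suite of Lemma 2 we may replace $\hat H$ by the tests $\Gamma_e$ whenever this lowers the width.

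Width one is impossible, as in Theorem 3. The remaining lower bound follows from Lemma 9, because RC1 is necessary on safety tasks. ∎

## VI. Example

Consider the three rescue robots of [1, Section V]. The events shared by robots 1 and 2 are $D_1opened$, $R_2in1$ and $r$, all of which also belong to robot 3. Algorithm 1 can therefore split at $E_3$, giving the tests
$$\{E_1,\ E_2\cup E_3\}\quad\text{and}\quad\{E_2,\ E_1\cup E_3\}.$$
These two tests decide decomposability of every task for this team. The architecture is twinned, so its exponent $2$ is optimal in the sense of Theorem 4.

Next, suppose that each event has at most two owners, and join two agents when they share an event. The set $V\setminus F$ is $H$-connected exactly when the graph induced on $H\setminus\{F\}$ is connected. Prime factors are therefore 2-connected. Conversely, a 2-connected subgraph with at least three vertices stays within one part at each split. This gives the first three rows of the table.

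| Architecture ($n\ge3$) | $\kappa_s$ | $\kappa_m$ |
|---|---|---|
| Pairwise links forming a tree | $2$ | $2$ |
| Pairwise links, largest 2-connected block of size $b\ge3$ | $3$ | $b+1$ |
| Ring | $3$ | $n+1$ |
| Every shared event owned by all agents | $2$ | $2$ |
| Ring, plus events owned by all agents | $n+1$ | $n+1$ |

In the fourth row, any subfamily with three members can be split. This is the coordinator setting of [6]. In the last row the whole team is one prime factor, with $d=n$. Thus a ring and a broadcast are each cheap to test for safety tasks, while their combination has the exponent of the standard algorithm.

## VII. Conclusion

The cost of testing a deterministic task is governed by the prime factors of the architecture. Without prime factors, two-agent tests are complete and nearly quadratic. With them, the exponent depends on the size of a factor for marked tasks, and on the number of owners of an event within a factor for safety tasks. The same factors give reductions of least width and a polynomial-time test for the validity of any proposed reduction.

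The lower bounds in Theorems 4 and 5 assume twinned architectures, and the running-time lower bound also assumes SETH. Tight bounds without twins are not established here. The results concern the existence of local automata and do not bound their size.

## VIII. Appendix

### A. Proof for Lemma 1

The projection $p_{E_1}(z_{ij})$ depends only on $i$, and $p_{E_2}(z_{ij})$ depends only on $j$. If $z$ belongs to either side of (2), all four strings therefore lie in $\Delta(L)$. This proves necessity and the last assertion.

Conversely, assume (2) and let $s\in\Delta(L)$. Choose $s_i\in L$ with $p_{E_i}(s_i)=p_{E_i}(s)$. Write $s$ over $S\cup X_0\cup Y_0$, $s_1$ over $S\cup X_0\cup Y_1$, and $s_2$ over $S\cup X_1\cup Y_0$. Glue $s_1$ to $s$ along $S\cup X_0$, and then glue $s_2$ along $S\cup Y_0$. The result $z$ has $z_{00}=s$, $z_{01}=s_1$ and $z_{10}=s_2$. By (2), $s\in L$. ∎

### B. Proof for Lemma 2

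By incomparability, each member other than $F$ meets exactly one of $X,Y$. So both parts have at least two members, and $\sum_H(|H|-1)=n-1$ throughout. This bounds the number of splits and factors.

The two listed properties hold initially. The union of $H_X$ is $F\cup X$, and every absorbed set $\hat G$ meets this union inside $F$. Events of $Y$ belong only to the enlarged $\hat F$, and events outside $V$ still have one coalition. Also $\hat H\le\hat H_X$. Hence the properties pass to $H_X$, and symmetrically to $H_Y$.

For exactness, it suffices to show that $L$ is $\hat H$-closed exactly when it is both $\hat H_X$-closed and $\hat H_Y$-closed. One direction is (1).

For the other, let $P$ be the enlarged $\hat F$ in $H_Y$, and let $P'$ be the enlarged $\hat F$ in $H_X$. Then $P\cup P'=E$, and $P\cap P'$ is the old $\hat F$. Let $s\in\hat H(L)$, and choose $t\in L$ with the same projection on $\hat F$. Glue $p_P(s)$ and $p_{P'}(t)$ to obtain $s'$.

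The string $s'$ has the same projection as $t$ on $P'$, and the same as $s$ on every other member of $\hat H_X$. Thus $s'\in L$. Since $p_P(s)=p_P(s')$, it follows that $s\in\hat H_Y(L)=L$. ∎

### C. Proof for Lemma 3

A string over $F$ belongs to $p_F(L_R)$ exactly when its counts agree on $F$ with a tuple of $R$. Hence $\Gamma(L_R)=L_{\Gamma(R)}$. This proves the first assertion, and shows that an implication for languages holds for relations.

Suppose the implication holds for relations, and write $\Gamma=\{G_1,\dots,G_g\}$. Let $L$ pass all tests in $\mathcal T$, and let $s_0\in\Gamma(L)$. Choose $s_i\in L$ with $p_{G_i}(s_i)=p_{G_i}(s_0)$. Let $t_0=0$, and let $t_i$ equal $0$ on $G_i$ and $i$ elsewhere. In $s_i$, replace each event $e$ by the tagged event $(e,t_i(e))$.

The $i$th tagged alphabet meets the union of the earlier ones in $G_i\times\{0\}$. There the tagged $s_i$ and $s_0$ have equal projections. Successive gluing gives one string $W$ that projects to all the tagged strings.

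For $t\in\{0,\dots,g\}^E$, obtain $W_t$ by keeping the letters $(e,t(e))$ of $W$ and removing their tags. Then $W_{t_i}=s_i$. Moreover, tuples that agree on a set $F$ give strings with equal projections on $F$.

Consequently $R=\{t:W_t\in L\}$ is closed under every member of $\mathcal T$, and so under $\Gamma$. It contains $t_1,\dots,t_g$, and therefore $t_0$. Thus $s_0\in L$. ∎

### D. Proof for Lemma 4

(a) Each $V\setminus F_j$ is connected and meets every member other than $F_j$. So all members other than $F_j$ lie in one component of $V$. Since $k\ge3$, the set $V$ is connected.

Let $t$ belong to the $H$-closure of $\{r_0,\dots,r_k\}$, and suppose $t(e)=j\ne0$. Only $r_j$ uses the value $j$, so $t$ agrees with $r_j$ on every member that contains $e$. By connectivity, $t=j$ throughout $V\setminus F_j$.

If $t$ used another nonzero value $i$, it would equal $i$ throughout $V\setminus F_i$. A third member of $H$ meets both sets and would carry both values, which no $r_h$ does. Hence $t$ vanishes on $F_j$, and $t=r_j$.

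(b) The zero tuple is not in $R^+$, and it lies in $\Delta(R^+)$ because $\Delta\le H^+$. Let $t\in\Delta(R^+)$. By (a), $t|_V=r_i$ for some $i\ge0$. Every $r_j^+$ is constant on each outer component $C$, so by connectivity $t$ is too.

- If $t=j\ne0$ on $C$, then $\partial C\not\subseteq F_j$, and $t$ agrees with $r_j^+$ on every member that meets $C$. So $t$ takes the value $j$ on $\partial C$, and $i=j$.
- If $t=0$ on $C$, then on each member meeting $C$ it agrees with a tuple of $R^+$ that vanishes on $C\cup\partial C$. So $t$ vanishes on $\partial C$.

If $i=0$, only the second case occurs, and $t=0$. If $i\ne0$, the two cases show that $t$ agrees with $r_i^+$ on every $C$, so $t=r_i^+$. ∎

### E. Proof for Lemma 5

Let $X,Y$ be the sides. Start with the single class $X\cup Y$. Whenever a class is not $\Gamma$-connected for some $\Gamma\in\mathcal T$, replace it by its $\Gamma$-components. A set connected in all tests is never divided, and every final class is such a set. So separation holds exactly when no final class meets both sides. This is a polynomial-time test.

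Suppose that $U\subseteq X\cup Y$ meets both sides and is connected in every test. Then $\{0,\mathbf 1_U\}$ is closed under every test. Its $\{P,P'\}$-closure contains the new tuple $\mathbf 1_{U\cap X}$.

Conversely, suppose that separation holds and $R$ passes every test. Let $r[U:=r']$ denote the tuple equal to $r'$ on $U$ and to $r$ elsewhere. Call $U\subseteq X\cup Y$ *exchangeable* if $r[U:=r']\in R$ whenever $r,r'\in R$ agree on $P\cap P'$. The set $X\cup Y$ is exchangeable, and so are unions of exchangeable sets.

Let $U$ be exchangeable, and let $U'$ be one of its $\Gamma$-components, where $\Gamma\in\mathcal T$. The tuple $r[U':=r']$ agrees with $r[U:=r']$ on the members of $\Gamma$ that meet $U'$, and with $r$ on the others. So $U'$ is exchangeable. Thus all final classes are exchangeable, and so is $X$. This is $\{P,P'\}$-closedness. ∎

### F. Proof for Lemma 6

Use a complete deterministic automaton for $L$ with $N+1$ states. For $O\subseteq\hat H$, form a graph on the tuples $(q,(q_G)_{G\in O})$ with two kinds of moves:

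- an event $e$ advances $q$ and every $q_G$ with $e\in G$;
- an event $e\notin G$ advances $q_G$ alone.

The nodes reachable from the initial tuple are exactly those reached by strings $s,(s_G)_{G\in O}$ with $p_G(s_G)=p_G(s)$ for all $G\in O$.

In general, take $O=\hat H$ and search for a node with $q$ rejecting and every $q_G$ accepting.

For a safety task, a shortest witness has the form $se$ with $s\in L$. Members that do not own $e$ impose no condition, because they cannot distinguish $se$ from $s$. For an owner $G$, prefix closure lets us end its legal string at the last occurrence of $e$. So for each $e$, take $O$ to be its owners in $\hat H$. Search for a node at which $q$ is accepting, $\delta(q,e)$ is rejecting and every $\delta(q_G,e)$ is accepting. By Lemma 2, $|O|\le d(H)$.

Each graph has at most $(N+1)^\ell$ nodes, so breadth-first search gives both bounds. ∎

### G. Proof for Lemma 7

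Our task will use only events of $V$. We have $H\subseteq\Delta$, and by Lemma 2 each member of $\Delta$ meets $V$ inside a member of $H$. Therefore $\Delta(L)=H(L)$ for every $L\subseteq V^*$.

A *channel* is a maximal set of events with the same owners in $\Delta$. Each member of $H$ is a union of channels. Let $m$ be the number of channels in $V$, and choose two events $c^0,c^1$ in each channel $c$. In all three cases $V$ is $H$-connected.

**Step 1: encoding the intersection.** In case (a), put $O=H$. In cases (b) and (c), choose a channel $c_*$ with $d(H)$ owners in $H$, and let $O$ consist of these owners. Number the members so that $O=\{F_1,\dots,F_l\}$, where $l\ge2$.

We choose an $H$-closed relation $R$, whose tuples are constant on channels, and a language $J_r\subseteq\{0,1\}^*$ for each $r\in R$. Call $(r,v)$ a *conflict* if $v\notin J_r$ and, for each $F\in O$, some $r_F\in R$ agrees with $r$ on $F$ and satisfies $v\in J_{r_F}$.

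In cases (a) and (b), call the input languages $K_0,\dots,K_l$. Put
$$R=\{r_0,\dots,r_l\},\qquad J_{r_0}=\{0,1\}^*\setminus K_0,\qquad J_{r_j}=K_j\quad(j\ge1).$$
The relation is closed by Lemma 4(a), since closure introduces no new values. For $j\ge1$, the tuple $r_j$ agrees only with itself on any $F_i$ with $i\ne j$, so it is in no conflict. The tuple $r_0$ agrees on $F_i$ only with itself and $r_i$. Hence the conflicts are exactly the pairs $(r_0,v)$ with $v\in K_0\cap\dots\cap K_l$.

In case (c), call the inputs $K_1,K_2$, and define $r_1,r_2$ by the same formula as before. The relation $R=\{0,r_1,r_2,r_1+r_2\}$ is closed, because it contains all four combinations of the two local patterns. Put $J_{r_j}=K_j$ for $j=1,2$, and let the other two languages be empty. A word in $K_1\cap K_2$ forms a conflict with the zero tuple. Any other word lies in at most one $J_r$ and forms no conflict.

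In every case, the words that occur in conflicts are exactly the common words of the inputs.

**Step 2: a closed protocol.** Let $h$ be the largest entry in $R$, and put $\langle j\rangle=1^j0^{h-j}$. The *stream* of a channel in a string is the sequence of superscripts of its events. Its first $h$ bits are the *header*, and the rest is the *payload*.

For $F\in H$, let $B_F$ consist of the strings over the chosen events of $F$ such that:

1. in every prefix, the streams of the channels of $F$ differ in length by at most one;
2. for some $r\in R$ and some word $z$, the stream of each channel $c$ of $F$ is a prefix of $\langle r(c)\rangle z$.

Put $B=\{s\in V^*:p_F(s)\in B_F\text{ for all }F\in H\}$. This language is prefix-closed and $H$-closed. By connectivity, the streams in a string of $B$ differ in length by less than $m$, and the shortest payload is a prefix of all the others. Once all headers are complete, they encode a tuple of $H(R)=R$, called the *mode* of the string.

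A deterministic automaton for $B$ need only store the headers and the payload bits beyond the shortest payload. Its size is independent of $M$. Whenever a payload bit becomes common to all channels, the mode is already known. We can therefore feed the common bits to one further automaton selected by the mode. The resulting size is linear in the *sum* of the sizes of those automata.

Fix an order of the channels, with $c_*$ last when it is defined. Let $s(r,z)\in B$ be the string that sends $\langle r(c)\rangle z$ on every channel $c$, one bit per channel per round, in that order. Its projection on $F$ depends only on $r|_F$ and $z$.

**Step 3: case (a).** Let the task generate $B$. Mark a string when it has a mode $r$ and all its payloads equal one word $v\in J_r$. By Step 2, this takes $O(M)$ states and time.

Let $s$ be a witness for the marked language. Then $s\in B$, and within each member all headers are complete and all payloads are equal. By connectivity, $s$ has a mode $r$ and a single payload $v$, with $v\notin J_r$. For each $F$, a marked string with the same projection supplies a tuple $r_F$. So $(r,v)$ is a conflict, and $|s|\ge|v|$.

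Conversely, for a conflict $(r,v)$, the string $s(r,v)$ is unmarked and has the same projection on $F$ as the marked string $s(r_F,v)$. It is therefore a witness.

**Step 4: cases (b) and (c).** Give $v=b_1\cdots b_t$ the code
$$\bar v=0^m\,0b_1\,0b_2\cdots0b_t\,1.$$
No code is a proper prefix of another. If the payload of $c_*$ begins with a code, then all headers are complete.

Obtain $L$ from $B$ by removing every string that has mode $r$ and whose $c_*$-payload begins with $\bar v$ for some $v\notin J_r$. Extensions in $B$ of removed strings are also removed, so $L$ is prefix-closed. For each mode, the forbidden payloads have a deterministic automaton of size $O(M)$. Run it on the common bits, and use the stored bits of $c_*$ to check the current payload. This gives a safety task for $L$ with $O(M)$ states.

A witness $s$ lies in $B\setminus L$. So it has a mode $r$, and its $c_*$-payload begins with some $\bar v$ with $v\notin J_r$. For $F\in O$, a string of $L$ with the same projection on $F$ has the same $c_*$-stream. Its mode $r_F$ agrees with $r$ on $F$ and satisfies $v\in J_{r_F}$. Hence $(r,v)$ is a conflict, and $|s|\ge|v|$.

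Conversely, let $(r,v)$ be a conflict and write $s(r,\bar v)=s'c_*^1$. This string is outside $L$, whereas $s'\in L$. On a member outside $O$, it has the same projection as $s'$. On $F\in O$, it has the same projection as $s(r_F,\bar v)\in L$. It is therefore a witness. ∎

### H. Proof for Lemma 8

By Bertrand's postulate there are distinct primes $\pi_1,\dots,\pi_\ell$ between $M$ and $2^\ell M$. Let automaton $j$ accept the words whose length is $-1$ modulo $\pi_j$. The shortest common word has length $\prod_j\pi_j-1$.

For the second claim, take a CNF formula with $\nu$ variables and $\mu$ clauses, and divide the variables into $\ell$ nearly equal groups. A candidate word lists an assignment, followed by a block of $\ell$ bits for each clause.

Automaton $j$ remembers its position and the assignment to group $j$. It checks that the word has the correct length and that each block contains a $1$. It also checks that bit $j$ of a block is $1$ only if group $j$ satisfies that clause. A common word exists exactly when the formula is satisfiable.

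Each automaton has $O(2^{\nu/\ell}(\nu+\mu))$ states. For $0<\epsilon\le1$, an $O(M^{\ell-\epsilon})$ algorithm would solve satisfiability in time $2^{(1-\epsilon/\ell)\nu}\,\mathrm{poly}(\nu,\mu)$, contrary to SETH. ∎

### I. Proof for Lemma 9

Use the task of Lemma 7(b) with every $K_j=\{0,1\}^*$, so that $J_{r_0}=\emptyset$. Its language $L$ is not $\Delta$-closed.

Suppose that $\Delta\le\Gamma$ and $s$ is a $\Gamma$-witness. By (1) and Step 4 above, $s$ has mode $r_0$ and its $c_*$-payload begins with a code.

For each $F_i\in O$, choose $G_i\in\Gamma$ containing $F_i$, and choose $s_i\in L$ with the same projection as $s$ on $G_i$. The string $s_i$ carries the same code, so its mode is some $r_j$ with $j\ge1$. That mode vanishes on every member of $H$ contained in $G_i$. But $r_j$ vanishes on no member other than $F_j$. Hence $F_i$ is the only member of $H$ contained in $G_i$.

The $d(H)$ sets $G_i$ are therefore distinct. If $|H|>d(H)$, a further member of $\Gamma$ is needed to contain a member of $H\setminus O$. Thus $|\Gamma|\ge\min\{|H|,d(H)+1\}$. ∎
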